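\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Optimal Exponential Convergence of Gradient Methods in Concave
Network Zero-sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Convergence in Concave Network Zero-sum Games}
\institute{}
\maketitle

\begin{abstract}
Adversarial training with more than two agents leads to \emph{network zero-sum
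games} (NZSGs). For $n$ players with $\alpha$-strongly concave and
$\beta$-smooth payoffs, Kadan and Fu showed that Optimistic Gradient Ascent
reaches accuracy $\eps$ in $O(n\kappa\log(1/\eps))$ rounds, where
$\kappa=\beta/\alpha$, and asked whether the dependence on $n$ is tight. We
determine the optimal rate for concave NZSGs on every network. For
$\kappa\ge1$ it is $\Theta(\lambda\kappa\log(1/\eps))$ rounds, where $\lambda$
is the largest eigenvalue of the adjacency matrix. We also find the optimal
rate when each player and each edge has its own constant. The upper bound is
attained in last iterate by a local variant of Optimistic Gradient Ascent, for
arbitrary nonlinear couplings and closed convex strategy sets. The lower bound
holds for all randomized first-order methods. On networks with $O(n)$ edges
the factor $n$ drops to $\sqrt n$, whereas a reduction to optimal two-player
methods gives $n^{3/4}$.

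\keywords{Network zero-sum games \and Last iterate convergence \and
Acceleration \and Lower bounds.}
\end{abstract}

\section{Introduction}\label{sec:intro}

Training a Generative Adversarial Network amounts to searching for an
equilibrium of a two-player zero-sum game. Many later architectures add
generators, classifiers or encoders. Kadan and Fu~\cite{KF} model these as
\emph{network zero-sum games} (NZSGs)~\cite{CCDP}. The players are the nodes of
a graph, each uses one strategy against all her neighbors, and the payoffs add
up to zero. The goal is \emph{last iterate} convergence: the strategies that
are actually played should approach a Nash equilibrium.

Suppose that each player's payoff is $\alpha$-strongly concave and each edge
payoff is $\beta$-smooth, and put $\kappa=\beta/\alpha$. Kadan and Fu
\cite[Theorem~4]{KF} prove that Optimistic Gradient Ascent (OGA) shrinks the
squared distance to the equilibrium by a factor $\eps$ in
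$O(n\kappa\log(1/\eps))$ rounds. They leave open whether the dependence on the
number $n$ of players is tight.

General results go some way beyond this bound. Let $\Delta$ be the maximum
degree and $\lambda$ the largest adjacency eigenvalue, so that
$\sqrt\Delta\le\lambda\le\Delta<n$. The theory of monotone games replaces $n$
by $\Delta$, and optimal two-player methods replace it by
$\sqrt{\lambda\Delta}$ (Section~\ref{sec:related}). The degree enters because a
player with many neighbors has a highly curved payoff, and nonlinear coupling
makes this curvature hard to remove by acceleration.

We show that in concave NZSGs the right factor is $\lambda$. On every graph,
the optimal number of rounds is
\[
 \Theta\bigl((\lambda\kappa+\sqrt{\Delta\kappa})\log(1/\eps)\bigr),
\]
which is $\Theta(\lambda\kappa\log(1/\eps))$ when $\kappa\ge1$. This follows
from Theorems~\ref{thm:upper} and~\ref{thm:lower}, which allow a different
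constant for each player and each edge. OGA with constant step sizes needs
$\Omega(\Delta\kappa\log(1/\eps))$ rounds (Proposition~\ref{prop:oga}). Thus the
bound of Kadan and Fu cannot be improved on the complete graph, while on sparse
networks with hubs its dependence on $n$ can be improved quadratically.

Our update rule treats the two ends of an edge differently. The more central
player enters the edge game through a moving average of her strategies, as in
Nesterov's method. Her neighbor compensates for the lag with extra optimism.
The length of the average varies from edge to edge and is read off a Perron
vector. The main step is an inequality for a single edge that holds for
\emph{arbitrary} sequences of strategies (Lemma~\ref{lem:edge}). Because of
this, edges that run on different time scales can simply be added up.

Two points about scope should be made. First, a player following our rule
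evaluates the gradient of each of her edge payoffs twice per round, at averages
of past strategies, whereas OGA uses only their sum at the current profile. Our
lower bound allows such evaluations. Second, a concave NZSG, as defined
in~\cite{KF}, has concave payoffs on every edge, but the statement of
\cite[Theorem~4]{KF} mentions only the concavity of each player's total payoff.
Under that weaker hypothesis we obtain the factor $\sqrt{k\Delta}$, where $k$
is at most the arboricity (Theorem~\ref{thm:nonconcave}). This is still optimal
on trees and planar graphs. We do not know the optimal rate under the weaker
hypothesis for every graph.

\subsection{Related Work}\label{sec:related}

Gidel et al.~\cite{Gidel} and Azizian et al.~\cite{Azizian} analyze optimistic
methods for strongly monotone Lipschitz fields. The gradient field of an NZSG
is $2\Delta\beta$-Lipschitz, so their results give
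$O(\Delta\kappa\log(1/\eps))$ rounds. If the couplings are \emph{bilinear},
accelerated methods for separable problems~\cite{CLO,JST} give the rate that we
prove. For nonlinear couplings, the curvature of the coupling enters their
bounds linearly and the factor $\Delta$ returns.

The closest work concerns two players with nonlinear coupling. Lin et
al.~\cite{LJJ}, Wang and Li~\cite{WL}, and Kovalev and Gasnikov~\cite{KG} obtain
the coefficient $\beta/\sqrt{\alpha_1\alpha_2}$, the last without extra
logarithms. This is the one-edge case of Theorem~\ref{thm:upper}. Zhang and
Xu~\cite{ZX} give a single-loop method. Podlipnova et al.~\cite{Pod} show that,
with own condition numbers $\kappa_x,\kappa_y$ and cross condition number
$\kappa_{xy}$, the optimal coefficient is
\[
 \bigl(\kappa_x+\kappa_y+\kappa_{xy}^2
 +\kappa_{xy}\sqrt{\kappa_x\kappa_y}\bigr)^{1/2}.
\]
An NZSG reduces to the two-player game $\Phi$ of~\eqref{eq:Phi}, which has
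$\kappa_x=\kappa_y=\Delta\kappa$ and $\kappa_{xy}=\lambda\kappa$. This yields
$O(\sqrt{\lambda\Delta}\,\kappa\log(1/\eps))$ rounds, the best bound for general
networks that we can derive from earlier work. By the lower bound of~\cite{Pod},
no argument that uses only these three constants can do better. Nguyen et
al.~\cite{Nguyen} count randomly sampled partial gradients in multiblock
problems. We count rounds of play, as in~\cite{KF}.

We borrow several ideas. The view of momentum as evaluating gradients at running
averages appears in~\cite{Cutkosky,WA}. The potential in Lemma~\ref{lem:edge} is
a form of the partial conjugate used in~\cite{KG,Pod}, and the implicit outer
step of~\cite{Pod} also combines averaging with weighted gradient differences.
Lemma~\ref{lem:regret} is the standard analysis of optimistic
updates~\cite{MT,RS}. Our hard games place the quadratic chains
of~\cite{Ibrahim,Nesterov,ZHZ} on a network, and hide them by layerwise random
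rotations as in~\cite{Pod}. Theorem~\ref{thm:nonconcave} uses recursive
regularization~\cite{AZ,CL} and the hybrid proximal extragradient
step~\cite{SS}.

\subsection{Notations and Mathematical Conventions}

Subscripts name players and superscripts name rounds. We write $j\sim i$ if
$[i,j]$ is an edge, and $\sum_{(i,j)}$ for a sum over ordered pairs of
neighbors. Norms are Euclidean, and $\Pi_S$ is the projection onto $S$. For
positive weights $w=(w_i)$ we put $\norm{\bx}_w^2=\sum_iw_i\norm{\bx_i}^2$. For
a sequence $(\bx^t)$ we put
\[
 W_\tau=\frac{\tau(\tau+1)}2,\qquad
 \bar\bx^\tau=\frac1{W_\tau}\sum_{t=1}^\tau t\,\bx^t .
\]
A function $f$ is $\alpha$-strongly concave if $f+\frac\alpha2\norm{\cdot}^2$ is
concave.

\section{Network Zero-sum Games Basics}\label{sec:basics}

\begin{definition}
Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ without isolated nodes. Player $i$
has a nonempty closed convex strategy set $X_i\subseteq\R^{d_i}$, and an edge
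payoff $p_{ij}:X_i\times X_j\to\R$ for each $j\sim i$. Her payoff at
$\bx\in X=\prod_iX_i$ is $p_i(\bx)=\sum_{j\sim i}p_{ij}(\bx_i,\bx_j)$. The game
is an \emph{NZSG} if $\sum_ip_i=0$ on $X$. It is \emph{concave} if each $p_{ij}$
is concave in its first argument. A \emph{Nash equilibrium} is a profile $\bx^*$
in which each $\bx_i^*$ maximizes $p_i(\cdot,\bx^*_{-i})$ over $X_i$.
\end{definition}

Throughout, $p_{ij}$ is differentiable in its first argument, and
$\nabla p_{ij}$ denotes this partial gradient. We assume that for constants
$\beta_{ij}=\beta_{ji}>0$,
\begin{equation}\label{eq:smooth}
 \norm{\nabla p_{ij}(\ba,\bb)-\nabla p_{ij}(\ba',\bb')}
 \le\beta_{ij}\bigl(\norm{\ba-\ba'}+\norm{\bb-\bb'}\bigr).
\end{equation}
Put $L_i=\sum_{j\sim i}\beta_{ij}$ and
$\bv(\bx)=(\nabla_{\bx_i}p_i(\bx))_{i\in V}$. The game has \emph{strongly
concave payoffs} if each $p_i$ is $\alpha_i$-strongly concave in $\bx_i$, where
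$0<\alpha_i\le L_i$. The inequality $\alpha_i\le L_i$ is automatic unless $X_i$
is a single point.

\begin{definition}
Let $C$ be the symmetric matrix with $C_{ij}=\beta_{ij}/\sqrt{\alpha_i\alpha_j}$
for $j\sim i$ and zeros elsewhere, and let $\rho$ be its largest eigenvalue. The
\emph{network condition number} is
\[
 K=\max\Bigl\{\rho,\ \max_i\sqrt{L_i/\alpha_i}\Bigr\}.
\]
\end{definition}

The test vector $(\sqrt{\alpha_i})_i$ shows that
$K\ge\rho\ge\sum_iL_i/\sum_i\alpha_i\ge1$. In the \emph{uniform case}
$\alpha_i=\alpha$, $\beta_{ij}=\beta$ of~\cite{KF}, we have
$K=\max\{\lambda\kappa,\sqrt{\Delta\kappa}\}\le\Delta\kappa$.

The game on a single edge need not be zero-sum, but it is strategically
equivalent to a zero-sum game. For finite games this is due to Cai and
Daskalakis~\cite{CD}.

\begin{lemma}\label{lem:pair}
In an NZSG there are functions $\phi_{ij}:X_i\times X_j\to\R$, for $j\sim i$,
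such that $\phi_{ij}(\ba,\bb)=-\phi_{ji}(\bb,\ba)$ and
$p_{ij}(\ba,\bb)-\phi_{ij}(\ba,\bb)$ depends only on $\bb$.
\end{lemma}

\begin{proof}
Fix the strategies of all players other than $i$ and $j$. No edge other than
$[i,j]$ involves both of them, so the zero-sum condition gives
$p_{ij}(\ba,\bb)+p_{ji}(\bb,\ba)=f(\ba)+\tilde f(\bb)$ for some $f,\tilde f$.
Set $\phi_{ij}(\ba,\bb)=p_{ij}(\ba,\bb)-\tilde f(\bb)$ and
$\phi_{ji}(\bb,\ba)=p_{ji}(\bb,\ba)-f(\ba)$. \qed
\end{proof}

By Lemma~\ref{lem:pair}, the total gain from unilateral deviations is
\begin{equation}\label{eq:Phi}
 \Phi(\bz,\bx):=\sum_i\bigl[p_i(\bz_i,\bx_{-i})-p_i(\bx)\bigr]
 =\sum_{(i,j)}\phi_{ij}(\bz_i,\bx_j).
\end{equation}
In particular $\Phi(\bz,\bx)=-\Phi(\bx,\bz)$, which is \cite[Lemma~1]{KF}.

\begin{lemma}\label{lem:nash}
An NZSG with strongly concave payoffs has a unique Nash equilibrium $\bx^*$. For
all $\bx,\bz\in X$,
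\begin{equation}\label{eq:mono}
 \inp{\bv(\bx)-\bv(\bz)}{\bx-\bz}\le-\norm{\bx-\bz}_\alpha^2,
 \qquad
 \Phi(\bx^*,\bx)\ge\tfrac12\norm{\bx-\bx^*}_\alpha^2 .
\end{equation}
\end{lemma}

\begin{proof}
Strong concavity gives
\begin{equation}\label{eq:tangent}
 \Phi(\bx,\bz)\le\inp{\bv(\bz)}{\bx-\bz}-\tfrac12\norm{\bx-\bz}_\alpha^2 .
\end{equation}
Exchanging $\bx$ and $\bz$ and adding proves the first inequality. The
equilibria are the profiles with $\inp{\bv(\bx^*)}{\bx-\bx^*}\le0$ for all
$\bx\in X$. A continuous, strongly monotone variational inequality on a nonempty
closed convex set has exactly one solution \cite[Theorem~2.3.3]{FP}. The second
inequality follows from~\eqref{eq:tangent} at $\bz=\bx^*$ and the antisymmetry
of $\Phi$. \qed
\end{proof}

\section{Last Iterate Convergence in NZSGs}\label{sec:last}

We first define the update rules. Optimistic Gradient Ascent is
\begin{equation}\label{eq:oga}
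 \bx_i^{t+1}=\bx_i^t+2\eta_i\bv_i(\bx^t)-\eta_i\bv_i(\bx^{t-1}).\tag{OGA}
\end{equation}

\emph{Tilted Optimistic Gradient Ascent} (TOGA) uses \emph{tilts}
$\theta_{ij}>0$, for $j\sim i$, with $\theta_{ij}\theta_{ji}=1$. For $t\ge1$ put
\[
 s_{ij}^t=\max\bigl\{1,\min\{\theta_{ij},(t+1)/2\}\bigr\}.
\]
Both ends of the edge $[i,j]$ keep a moving average $\bu_{ij}^t$ of the
strategies of player $i$:
\[
 \bu_{ij}^0=\bx_i^0,\qquad
 \bu_{ij}^t[\ba]=\bu_{ij}^{t-1}+\frac{\ba-\bu_{ij}^{t-1}}{s_{ij}^t},\qquad
 \bu_{ij}^t=\bu_{ij}^t[\bx_i^t].
\]
These points lie in $X_i$ because $s_{ij}^t\ge1$. In round $t$, player $i$ uses
the following map in place of $\bv_i$:
\[
 \bg_i^t(\bx)=\sum_{j\sim i}\Bigl[
 s_{ji}^t\,\nabla p_{ij}\bigl(\bu_{ij}^t[\bx_i],\bu_{ji}^t[\bx_j]\bigr)
 -(s_{ji}^t-1)\,\nabla p_{ij}\bigl(\bu_{ij}^{t-1},\bu_{ji}^{t-1}\bigr)\Bigr].
\]
The coefficient $s_{ji}^t$ is the length of her \emph{neighbor's} average.
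Starting from $\br^0=\mathbf 0$, she updates by
\begin{equation}\label{eq:toga}
\begin{aligned}
 \bx_i^t&=\Pi_{X_i}\bigl[\bx_i^{t-1}
   +\eta_i\bigl(t\,\bg_i^t(\bx^{t-1})+\br_i^{t-1}\bigr)\bigr],\\
 \br_i^t&=t\bigl(\bg_i^t(\bx^t)-\bg_i^t(\bx^{t-1})\bigr).
\end{aligned}\tag{TOGA}
\end{equation}
An \emph{epoch} consists of the $T+1$ rounds in which $\bx^0,\dots,\bx^T$ are
played. The next epoch starts afresh from $\bar\bx^T$.

Once the parameters are fixed, a player needs only her own payoffs and her
neighbors' past strategies. Each round takes two new gradients of each $p_{ij}$.
If all tilts equal $1$, then $\bg^t=\bv$ and an epoch is OGA with growing step
sizes.

\subsection{Smooth and Strongly Concave Payoffs}\label{sec:upper}

On each connected component of $G$ take a positive Perron eigenvector of the
corresponding block of $C$. Together these form a positive vector $\pi$ with
$C\pi\le\rho\pi$ entrywise. The \emph{Perron tilts} are
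$\theta_{ij}=\pi_i\sqrt{\alpha_j}/(\pi_j\sqrt{\alpha_i})$. They satisfy
\begin{equation}\label{eq:perron}
 \sum_{j\sim i}\beta_{ij}\theta_{ji}
 =\alpha_i\frac{(C\pi)_i}{\pi_i}\le\rho\,\alpha_i .
\end{equation}

\begin{theorem}\label{thm:upper}
Consider a concave NZSG with smooth and strongly concave payoffs. Let the
players use TOGA with the Perron tilts, $T=\lceil28K\rceil$ and
$\eta_i=1/(5KT\alpha_i)$. Then, with rounds counted across epochs, the profile
played in each round $t$ satisfies
\[
 \norm{\bx^t-\bx^*}_\alpha^2\le6\,e^{-t/(30K)}\,\norm{\bx^0-\bx^*}_\alpha^2 .
\]
\end{theorem}

The proof bounds the weighted regret
$\sum_tt\inp{\bg^t(\bx^t)}{\bz-\bx^t}$ from both sides. The bound from below is
proved one edge at a time. Its right-hand side does not depend on the tilt,
which is what lets us use different tilts on different edges.

\begin{lemma}\label{lem:edge}
Let $U,Y$ be convex, and let $\phi:U\times Y\to\R$ be concave in its first
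argument and convex in its second. Let $\theta\ge1$ and
$s_t=\min\{\theta,(t+1)/2\}$. Given any sequences $\bx^t\in U$ and $\by^t\in Y$,
put $\bu^0=\bx^0$ and $\bu^t=\bu^{t-1}+(\bx^t-\bu^{t-1})/s_t$. Let $\ba^t$ be a
supergradient of $\phi(\cdot,\by^t)$ at $\bu^t$, and $\bb^t$ a supergradient of
$-\phi(\bu^t,\cdot)$ at $\by^t$. Then for all $\bz\in U$, $\bw\in Y$ and
$\tau\ge1$,
\begin{multline*}
 \sum_{t=1}^\tau t\Bigl[\inp{\ba^t}{\bz-\bx^t}
 +\inp{s_t\bb^t-(s_t-1)\bb^{t-1}}{\bw-\by^t}\Bigr]\\
 \ge W_\tau\bigl[\phi(\bz,\bar\by^\tau)-\phi(\bar\bx^\tau,\bw)\bigr].
\end{multline*}
\end{lemma}

\begin{proof}
Put $S_t=-\phi(\bu^t,\by^t)+\inp{\bb^t}{\bw-\by^t}$. The supergradient
inequalities for $\bb^t$ and $\bb^{t-1}$ give
\begin{equation}\label{eq:S}
 S_t\ge-\phi(\bu^t,\bw),\qquad
 \phi(\bu^{t-1},\by^t)-\inp{\bb^{t-1}}{\bw-\by^t}\ge-S_{t-1}.
\end{equation}
Since $\bz-\bx^t=(\bz-\bu^t)+(s_t-1)(\bu^{t-1}-\bu^t)$ and $s_t\ge1$, the
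supergradient inequality for $\ba^t$ gives
\[
 \inp{\ba^t}{\bz-\bx^t}\ge\phi(\bz,\by^t)
 +(s_t-1)\phi(\bu^{t-1},\by^t)-s_t\phi(\bu^t,\by^t).
\]
By the second part of~\eqref{eq:S}, the $t$-th bracket in the lemma is therefore
at least
\[
 \phi(\bz,\by^t)+s_tS_t-(s_t-1)S_{t-1}.
\]
Put $\omega_t=ts_t-(t+1)(s_{t+1}-1)$ for $t<\tau$, and
$\omega_\tau=\tau s_\tau$. As $s_1=1$, every sequence $(R_t)$ satisfies
\begin{equation}\label{eq:parts}
 \sum_{t=1}^\tau t\bigl[s_tR_t-(s_t-1)R_{t-1}\bigr]
 =\sum_{t=1}^\tau\omega_tR_t .
\end{equation}
The weights are nonnegative. Indeed, let $t<\tau$. If $s_t=(t+1)/2$, then
$s_{t+1}-1\le t/2$ gives $\omega_t\ge0$. Otherwise $s_t=s_{t+1}=\theta<(t+1)/2$
and $\omega_t=t+1-\theta>0$.

Taking $R_t=1$ and $R_t=\bu^t$ in~\eqref{eq:parts} shows that
$\sum_t\omega_t=W_\tau$ and $\sum_t\omega_t\bu^t=W_\tau\bar\bx^\tau$. Taking
$R_t=S_t$ and using the first part of~\eqref{eq:S}, we find that the sum in the
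lemma is at least
$\sum_tt\,\phi(\bz,\by^t)-\sum_t\omega_t\phi(\bu^t,\bw)$. Now apply Jensen's
inequality to both sums. \qed
\end{proof}

The bound from above holds for any maps $\bg^t$.

\begin{lemma}\label{lem:regret}
Let $\bx^t,\br^t$ follow~\eqref{eq:toga}. Suppose that for $1\le t\le T$ and all
vectors $\bw$,
\begin{equation}\label{eq:stable}
 \inp{\br^t}{\bw}\le
 \tfrac12\norm{\bx^t-\bx^{t-1}}_{1/\eta}\norm{\bw}_{1/\eta}.
\end{equation}
Then for all $\bz\in X$ and $1\le\tau\le T$,
\[
 \sum_{t=1}^\tau t\inp{\bg^t(\bx^t)}{\bz-\bx^t}
 \le\tfrac12\norm{\bz-\bx^0}_{1/\eta}^2
 -\tfrac14\norm{\bz-\bx^\tau}_{1/\eta}^2 .
\]
\end{lemma}

\begin{proof}
Write $D_t=\norm{\bz-\bx^t}_{1/\eta}$ and
$\delta_t=\norm{\bx^t-\bx^{t-1}}_{1/\eta}$, with $\delta_0=0$. The direction of
step $t$ equals $t\bg^t(\bx^t)-\br^t+\br^{t-1}$, so the projection inequality
gives
\[
 \inp{t\bg^t(\bx^t)-\br^t+\br^{t-1}}{\bz-\bx^t}
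 \le\tfrac12\bigl(D_{t-1}^2-D_t^2-\delta_t^2\bigr).
\]
By~\eqref{eq:stable},
$\inp{\br^{t-1}}{\bx^t-\bx^{t-1}}\le\frac14(\delta_{t-1}^2+\delta_t^2)$. Hence
\[
 t\inp{\bg^t(\bx^t)}{\bz-\bx^t}\le P_{t-1}-P_t,\qquad
 P_t:=\tfrac12D_t^2-\inp{\br^t}{\bz-\bx^t}+\tfrac14\delta_t^2 .
\]
Sum over $t$. We have $P_0=\frac12D_0^2$, and~\eqref{eq:stable} gives
$P_\tau\ge\frac14D_\tau^2$. \qed
\end{proof}

Combining the two lemmas controls one epoch. Strong concavity is not needed
here.

\begin{proposition}\label{prop:epoch}
In a concave NZSG with smooth payoffs, run one epoch of TOGA with any tilts and
with step sizes satisfying
\begin{equation}\label{eq:step}
 \frac1{\eta_i}\ge4\Bigl(T\sum_{j\sim i}\beta_{ij}\theta_{ji}+2L_i\Bigr).
\end{equation}
Then for all $\bz\in X$ and $1\le\tau\le T$,
\[
 W_\tau\Phi(\bz,\bar\bx^\tau)+\tfrac14\norm{\bz-\bx^\tau}_{1/\eta}^2
 \le\tfrac12\norm{\bz-\bx^0}_{1/\eta}^2 .
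\]
\end{proposition}

\begin{proof}
Name the ends of each edge so that $\theta_{ij}\ge1$. Then $s_{ji}^t=1$ and
$\bu_{ji}^t=\bx_j^t$. By Lemma~\ref{lem:pair}, $\phi_{ij}$ is concave in its
first argument and convex in its second. Apply Lemma~\ref{lem:edge} to it, with
the sequences $\bx_i^t,\bx_j^t$, the points $\bz_i,\bz_j$, and
\[
 \ba^t=\nabla p_{ij}(\bu_{ij}^t,\bx_j^t),\qquad
 \bb^t=\nabla p_{ji}(\bx_j^t,\bu_{ij}^t).
\]
The vectors $\ba^t$ and $s_t\bb^t-(s_t-1)\bb^{t-1}$ are the contributions of
this edge to $\bg_i^t(\bx^t)$ and $\bg_j^t(\bx^t)$. Summing over the edges and
using~\eqref{eq:Phi}, we get
\[
 \sum_{t=1}^\tau t\inp{\bg^t(\bx^t)}{\bz-\bx^t}\ge W_\tau\Phi(\bz,\bar\bx^\tau).
\]

By Lemma~\ref{lem:regret}, it remains to check~\eqref{eq:stable}. Fix $t\le T$
and put
\[
 \mu_{ij}=s_{ji}^t/s_{ij}^t,\qquad m_i=\sum_{j\sim i}\beta_{ij}\mu_{ij},\qquad
 \delta_i=\norm{\bx_i^t-\bx_i^{t-1}}.
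\]
By~\eqref{eq:smooth},
$\norm{\br_i^t}\le t\sum_{j\sim i}\beta_{ij}(\mu_{ij}\delta_i+\delta_j)$. Since
$\mu_{ij}\mu_{ji}=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
 \inp{\br^t}{\bw}
 &\le t\sum_im_i\norm{\bw_i}\delta_i
  +t\sum_{(i,j)}\beta_{ij}\bigl(\sqrt{\mu_{ij}}\,\norm{\bw_i}\bigr)
   \bigl(\sqrt{\mu_{ji}}\,\delta_j\bigr)\\
 &\le2t\,\norm{\bw}_m\norm{\bx^t-\bx^{t-1}}_m .
\end{align*}
If $\theta_{ij}\le1$, then $\mu_{ij}=s_{ji}^t\le\theta_{ji}$. Otherwise
$\mu_{ij}=\max\{\theta_{ji},2/(t+1)\}$. In both cases
$t\mu_{ij}\le T\theta_{ji}+2$. So~\eqref{eq:step} gives $tm_i\le1/(4\eta_i)$,
and~\eqref{eq:stable} follows. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
By~\eqref{eq:perron} and $L_i\le K^2\alpha_i$, the right side of~\eqref{eq:step}
is at most $4(TK+2K^2)\alpha_i\le5KT\alpha_i$. Apply
Proposition~\ref{prop:epoch} with $\bz=\bx^*$ and use~\eqref{eq:mono}. Within
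any epoch,
\[
 \frac{\tau^2}4\norm{\bar\bx^\tau-\bx^*}_\alpha^2
 +\frac{5KT}4\norm{\bx^\tau-\bx^*}_\alpha^2
 \le\frac{5KT}2\norm{\bx^0-\bx^*}_\alpha^2 .
\]
Thus the squared distance to $\bx^*$ at most doubles during an epoch. From the
start of one epoch to the start of the next, it is multiplied by at most
$10K/T<1/e$. An epoch has $T+1\le30K$ rounds, so at least $t/(30K)-1$ epochs are
complete before round $t$. The theorem follows because $2e<6$. \qed
\end{proof}

\subsection{Lower Bounds with Quadratic Payoffs}\label{sec:lower}

A \emph{first-order method} is given the graph, the constants and the
dimension, and may be randomized and centralized. In each round it submits a
batch of queries, whose number is bounded independently of the dimension. A
query names a pair $j\sim i$ and an arbitrary point, and returns the value and
both partial gradients of $p_{ij}$ there. After $t$ rounds the method outputs a
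profile $\bx^t$. Both OGA and TOGA are of this form.

\begin{theorem}\label{thm:lower}
Fix any graph without isolated nodes, any constants $\beta_{ij}=\beta_{ji}>0$
and $0<\alpha_i\le L_i$, a first-order method, and $t\ge0$. There is an
unconstrained concave NZSG on this graph, with quadratic payoffs, these
constants and $\bx^*\ne\mathbf0$, on which the method started at
$\bx^0=\mathbf0$ satisfies
\[
 \norm{\bx^t-\bx^*}_\alpha^2\ge\tfrac12\,e^{-8t/K}\,\norm{\bx^0-\bx^*}_\alpha^2
\]
with probability at least $0.9$.
\end{theorem}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that
$\Theta(K\log(1/\eps))$ rounds are necessary and sufficient, uniformly in the
dimension, to shrink the squared distance by a factor $\eps\le1/4$. OGA does not
attain this rate in general.

\begin{proposition}\label{prop:oga}
Fix a graph and constants as above, and any constant step sizes $\eta_i>0$. Let
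$K'=\max_iL_i/\alpha_i$, which is $\Delta\kappa$ in the uniform case. There are
a quadratic concave NZSG with these constants and starting profiles
$\bx^0\ne\bx^*$ and $\bx^1$ such that, under OGA, for all $t$,
\[
 \norm{\bx^t-\bx^*}_\alpha\ge
 \Bigl(1-\frac2{3K'}\Bigr)^t\norm{\bx^0-\bx^*}_\alpha .
\]
\end{proposition}

Both proofs use the same family of games. Let $A$ be symmetric with
$\norm A\le1$, let $\sigma_{ij}=-\sigma_{ji}\in\{0,\pm1\}$, and let $f_i$ be a
quadratic with $\alpha_iI\preceq-\nabla^2f_i\preceq L_iI$. Set
\begin{equation}\label{eq:hard}
 p_{ij}(\ba,\bb)=\frac{\beta_{ij}}{L_i}f_i(\ba)-\frac{\beta_{ij}}{L_j}f_j(\bb)
 +\sigma_{ij}\beta_{ij}\,\ba^\top A\bb .
\end{equation}
Each edge game is zero-sum, concave and satisfies~\eqref{eq:smooth}. Moreover
$\bv_i(\bx)=\nabla f_i(\bx_i)+\sum_{j\sim i}\sigma_{ij}\beta_{ij}A\bx_j$, so
$p_i$ is $\alpha_i$-strongly concave in $\bx_i$.

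\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{Step 1: the game.} Every strategy space is $(\R^d)^N$. We call its $N$
factors \emph{layers}. Draw a unit vector $\bh_1\in\R^d$ and orthogonal matrices
$Q_1,\dots,Q_{N-1}$, uniformly and independently. Put $\bh_{l+1}=Q_l\bh_l$, and
regard $\bh_l$ as a vector in layer $l$. Define
\[
 (A\ba)_l=\tfrac12\bigl(Q_{l-1}\ba_{l-1}+Q_l^\top\ba_{l+1}\bigr),
\]
where subscripts denote layers and terms out of range are omitted. Then $A$ is
symmetric, $\norm A\le1$, and $A\bh_l=\frac12(\bh_{l-1}+\bh_{l+1})$.
In~\eqref{eq:hard} take
\[
 f_i(\ba)=\sqrt{\alpha_i}\,c_i\inp{\bh_1}{\ba}-\frac{\alpha_i}2\norm{\ba}^2
 -\frac{\alpha_i\nu_i}2\,\ba^\top(I-A)\ba,
\]
where $0\le\nu_i\le(L_i/\alpha_i-1)/2$. Let $M=\operatorname{diag}(\nu_i)$ and
$B_{ij}=\sigma_{ij}C_{ij}$. The equilibrium is
$\bx_i^*=\alpha_i^{-1/2}\sum_l(\bxi_l)_i\bh_l$, where
$\bxi_1,\dots,\bxi_N\in\R^n$ solve
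\begin{equation}\label{eq:chain}
 (I+M)\bxi_l-\tfrac12(M+B)(\bxi_{l-1}+\bxi_{l+1})=
 \begin{cases}\bc,&l=1,\\ \mathbf0,&l>1,\end{cases}
\end{equation}
with $\bxi_0=\bxi_{N+1}=\mathbf0$. The matrix of this system is the sum of the
identity, a positive semidefinite matrix and an antisymmetric matrix. So its
inverse has norm at most $1$. The solution does not depend on $d$ or on the
random choices.

\emph{Step 2: the equilibrium decays slowly.} We choose the parameters so that
the equations~\eqref{eq:chain} for all $l\ge2$ have a nonzero infinite solution
with $\norm{\bxi_{l+1}}=q\norm{\bxi_l}$, where $e^{-4/K}\le q<1$.

Suppose first that $K\le2\rho$. Take $M=0$ and a unit vector $\pi$ with
$\pi^\top C\pi=\rho$. The edges of a uniformly random cut carry half of this
quadratic form in expectation. So for some $P\subset V$, the submatrix of $C$
with rows in $P$ and columns outside $P$ has norm $b\ge\rho/2$. Put
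$\sigma_{ij}=-\sigma_{ji}=1$ for $i\in P$ and $j\notin P$, and $\sigma_{ij}=0$
on uncut edges. Then $B$ is antisymmetric with norm $b$, so
$B^2\bxi_1=-b^2\bxi_1$ for some $\bxi_1\ne\mathbf0$. Define $q\in(0,1)$ by
$1/q-q=2/b$, and put $\bxi_{l+1}=(q/b)B\bxi_l$. For $l\ge2$ we have
$B\bxi_{l-1}=(b/q)\bxi_l$ and $B\bxi_{l+1}=-qb\,\bxi_l$, so~\eqref{eq:chain}
holds. Also $\ln(1/q)\le\sinh\ln(1/q)=1/b\le4/K$.

Suppose instead that $K>2\rho$. Then $K>2$, and $K^2=L_i/\alpha_i$ for some $i$.
Take $B=0$, $\nu_i=(K^2-1)/2$, and $\nu_j=0$ for $j\ne i$. Let $\bxi_l$ be $q^l$
times the $i$-th unit vector, where $q=(K-1)/(K+1)$. Then~\eqref{eq:chain} holds
for $l\ge2$, and $\ln(1/q)\le2/(K-1)\le4/K$.

In both cases define $\bc$ by the equation for $l=1$. The first $N$ terms of the
infinite solution satisfy the finite system except for an error $O(q^N)$ in the
last equation. Hence they are within $O(q^N)$ of the finite solution. We may
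therefore fix $N>t$ such that the finite solution satisfies
\begin{equation}\label{eq:tail}
 \sum_{l>t}\norm{\bxi_l}^2\ge\tfrac34q^{2t}\sum_l\norm{\bxi_l}^2
 =\tfrac34q^{2t}\norm{\bx^*}_\alpha^2>0 .
\end{equation}

\emph{Step 3: a round uncovers only one layer.} We reveal $\bh_1$ in the first
round. For every vector $\ba$ in a query and every $l$, we reveal $Q_l\ba_l$ and
$Q_l^\top\ba_{l+1}$. This information determines the answers. Let $\mathcal F_r$
be generated by the method's random seed and by all that is revealed in the
first $r$ rounds. At that time $Q_l$ is known on the subspace $U_l^r$ spanned by
the vectors $\ba_l$ and $Q_l^\top\ba_{l+1}$ seen so far. Its dimension is
bounded independently of $d$. By invariance of the Haar measure, given
$\mathcal F_r$ the restrictions of the $Q_l$ to $(U_l^r)^\perp$ are independent
uniformly random isometries onto $(Q_lU_l^r)^\perp$.

We claim that for $l>r$, the projection of $\bh_l$ onto any
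$\mathcal F_r$-measurable subspace of bounded dimension tends to zero in
probability as $d\to\infty$. For $r=0$ this holds because $\bh_l$ is uniform on
the sphere. Now let $l>r\ge1$, and write $Q=Q_{l-1}$ and $U^r=U_{l-1}^r$.
Removing the known components from the queries of round $r$ gives
\[
 U^r=(U^{r-1}\oplus F)+Q^\top F',
\]
where $F\perp U^{r-1}$ and $F'\perp QU^{r-1}$ are
$\mathcal F_{r-1}$-measurable and of bounded dimension. By induction, the
projection of $\bh_{l-1}$ onto $U^{r-1}\oplus F$ tends to zero. So does its
projection onto $Q^\top F'$, which has the same length as the projection of
$\bh_l$ onto $F'$. Given $\mathcal F_{r-1}$, the space $Q^\top F'$ is uniformly
distributed in $(U^{r-1})^\perp$, so it is asymptotically orthogonal to
$U^{r-1}\oplus F$. Therefore $\norm{\Pi_{U^r}\bh_{l-1}}\to0$. Now write
\[
 \bh_l=Q\,\Pi_{U^r}\bh_{l-1}+Q\,\Pi_{(U^r)^\perp}\bh_{l-1}.
\]
The vector $\bh_{l-1}$ is a function of $\bh_1,Q_1,\dots,Q_{l-2}$. So given
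$\mathcal F_r$ and $\bh_{l-1}$, the second term is uniform on a sphere of radius
at most $1$ in a subspace of bounded codimension. The claim follows.

Finally, let $l>t$. Layer $l$ of the output $\bx_i^t$ lies on an
$\mathcal F_t$-measurable line. By the claim, its squared distance from layer
$l$ of $\bx_i^*$ is at least $(1-o(1))(\bxi_l)_i^2/\alpha_i$ in probability.
By~\eqref{eq:tail}, the inequality of the theorem holds with probability at
least $0.9$ once $d$ is large. By averaging, the same is true for some fixed
choice of $\bh_1$ and the $Q_l$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:oga}]
Use~\eqref{eq:hard} on $\R^2$ with $\sigma=0$ and
$f_j(\ba)=-\frac12(\alpha_ja_1^2+L_ja_2^2)$, so that $\bx^*=\mathbf0$. Choose
$i$ with $L_i/\alpha_i=K'$. Each coordinate of player $i$ follows a linear
recurrence with characteristic polynomial
$\chi_h(\zeta)=\zeta^2-(1-2h)\zeta-h$, where $h=\eta_i\alpha_i$ or
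$h=\eta_iL_i$. We have $\chi_h(-1)=2-3h$ and $\chi_h(1-h)=-h^2$. If
$\eta_iL_i\ge2/3$, the second coordinate has a real root $\zeta\le-1$. Otherwise
the first has a real root $\zeta>1-\eta_i\alpha_i>1-2/(3K')$. Start with $\bx^0$
supported on that coordinate and $\bx^1=\zeta\bx^0$. Then
$\bx^t=\zeta^t\bx^0$. \qed
\end{proof}

\subsection{Nonconcave Edge Payoffs}\label{sec:nonconcave}

We now return to the unconstrained uniform case, and assume concavity only for
the total payoffs $p_i$. Let $k\le\Delta$ be an integer such that each edge can
be assigned to one of its ends with no player receiving more than $k$ edges. One
may take $k=1$ for forests and $k\le3$ for planar graphs. One may always take
$k\le\lambda$, because every subgraph has a node of degree at most $\lambda$.

\begin{theorem}\label{thm:nonconcave}
Consider an unconstrained NZSG with $\alpha$-strongly concave and $\beta$-smooth
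payoffs, whose edge payoffs need not be concave. There is a local update rule,
with at most two gradients of each $p_{ij}$ per round, such that in each round
$t$,
\[
 \norm{\bx^t-\bx^*}^2\le
 c_0\exp\Bigl(-\frac{t}{c_0\sqrt{k\Delta}\,\kappa}\Bigr)\norm{\bx^0-\bx^*}^2,
\]
where $c_0$ is an absolute constant.
\end{theorem}

Since $\lambda\ge\sqrt\Delta$, Theorem~\ref{thm:lower} shows that this is
optimal whenever $k$ is bounded. The idea is to give all edges the same tilt and
treat them as one edge, which a small proximal term makes concave-convex.

\begin{proof}
\emph{Step 1: regularized games.} Put $\gamma_0=2k\beta$. Some player has degree
at most $2k$, so $\alpha\le\gamma_0$. Fix $\gamma\ge\gamma_0$ and a profile
$\bc$. By~\eqref{eq:mono}, the field
\begin{equation}\label{eq:reg}
 \bx\mapsto\bv(\bx)-\gamma(\bx-\bc)
\end{equation}
has a unique zero $\bz$. Let $E'$ be the set of pairs $(i,j)$ such that $[i,j]$
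is assigned to $j$, and define
\[
 \phi(\bu,\by)=\sum_{(i,j)\in E'}\phi_{ij}(\bu_i,\by_j)
 -\frac{\gamma-k\beta}2\norm{\bu-\bc}^2+\frac{k\beta}2\norm{\by-\bc}^2 .
\]
Each $\by_j$ occurs in at most $k$ terms of the sum, each with a
$\beta$-Lipschitz gradient, so $\phi$ is convex in $\by$. Up to a function of
$\by$, the terms of the sum that contain $\bu_i$ add up to $p_i(\bu_i,\by_{-i})$
minus at most $k$ edge payoffs. As $\gamma-k\beta\ge k\beta$, it follows that
$\phi$ is concave in $\bu$. By~\eqref{eq:Phi}, \eqref{eq:tangent} and
$\bv(\bz)=\gamma(\bz-\bc)$,
\[
 \phi(\bz,\bx)-\phi(\bx,\bz)
 =-\Phi(\bx,\bz)+\frac\gamma2\bigl(\norm{\bx-\bc}^2-\norm{\bz-\bc}^2\bigr)
 \ge\frac\gamma2\norm{\bx-\bz}^2 .
\]

Let $\ba=\nabla_\bu\phi$ and $\bb=-\nabla_\by\phi$. The Lipschitz constants of
$\ba$ in $\bu$ and of $\bb$ in $\by$ are at most $\Delta\beta+\gamma$ and
$2k\beta$. By Cauchy--Schwarz, both cross constants are at most
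$\sqrt{k\Delta}\,\beta$. Take $\theta=\sqrt{\Delta/k}$, define $s_t$ and $\bu^t$
as in Lemma~\ref{lem:edge}, and write
$\bu^t[\bx]=\bu^{t-1}+(\bx-\bu^{t-1})/s_t$. Run~\eqref{eq:toga} with
\[
 \bg^t(\bx)=\ba(\bu^t[\bx],\bx)+s_t\bb(\bu^t[\bx],\bx)
 -(s_t-1)\bb(\bu^{t-1},\bx^{t-1}).
\]
Block $i$ of this map involves only the payoffs of player $i$. The Lipschitz
constant of $\bg^t$ is at most
$(\Delta\beta+\gamma)/s_t+2\sqrt{k\Delta}\,\beta+2k\beta s_t$. So for $t\le T$,
that of $t\bg^t$ is at most
$\Gamma=T(5\sqrt{k\Delta}\,\beta+\gamma)+2\Delta\beta$, and~\eqref{eq:stable}
holds with $\eta_i=1/(2\Gamma)$. Lemma~\ref{lem:edge}, with $\by^t=\bx^t$ and
$\bw=\bz$, and Lemma~\ref{lem:regret} now give
\begin{equation}\label{eq:inner}
 \gamma W_\tau\norm{\bar\bx^\tau-\bz}^2+\Gamma\norm{\bx^\tau-\bz}^2
 \le2\Gamma\norm{\bx^0-\bz}^2 .
\end{equation}
Note that $\sqrt{k\Delta}\,\beta/\gamma\le\sqrt{\Delta\beta/\gamma}$. Hence an
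epoch with $T=O(1+\sqrt{\Delta\beta/\gamma})$ achieves
$\norm{\bar\bx^T-\bz}\le\norm{\bx^0-\bz}/32$.

\emph{Step 2: a small residual.} Let $\gamma_r=2^r\gamma_0$, and let $R\ge1$ be
least with $\gamma_R\ge2\Delta\beta$. Given $\bc$, put $\by^0=\bc$ and
$\bv^0(\bx)=\bv(\bx)-\gamma_0(\bx-\bc)$. For $r=0,\dots,R-1$, let $\by^{r+1}$ be
the output of Step~1 for the field $\bv^r$, started at $\by^r$, and put
\[
 \bv^{r+1}(\bx)=\bv^r(\bx)-\gamma_r(\bx-\by^{r+1}).
\]
Each $\bv^r$ has the form~\eqref{eq:reg} with $\gamma=\gamma_r$ and a suitable
center. The total number of rounds is
$\sum_{r<R}O(1+\sqrt{\Delta/(2^rk)})=O(\sqrt{\Delta/k})$.

Let $\bz^r$ be the zero of $\bv^r$, and put $\delta=\norm{\bc-\bz^0}$. Since
$\bv^r(\bz^{r+1})=\gamma_r(\bz^{r+1}-\by^{r+1})$, monotonicity gives
$\inp{\bz^{r+1}-\by^{r+1}}{\bz^{r+1}-\bz^r}\le0$. Therefore
$\norm{\by^{r+1}-\bz^{r+1}}\le\norm{\by^{r+1}-\bz^r}$. The same argument gives
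$\delta\le\norm{\bc-\bx^*}$. By induction,
$\norm{\by^r-\bz^r}\le32^{-r}\delta$. Summing the steps, $\by:=\by^R$ satisfies
$\norm{\by-\by^r}\le2\cdot32^{-r}\delta$. The field $\bv$ is
$2\Delta\beta$-Lipschitz, so $\bv^R$ is $2\gamma_R$-Lipschitz. Thus
\[
 \norm{\bv^0(\by)}\le\norm{\bv^R(\by)}+\sum_{r=1}^R\gamma_{r-1}\norm{\by-\by^r}
 \le\Bigl(\frac18+\frac1{15}\Bigr)\gamma_0\delta\le\frac{\gamma_0\delta}5 .
\]
Strong monotonicity gives $\norm{\by-\bz^0}\le\delta/5$. Hence
$\norm{\by-\bc}\ge4\delta/5$ and
$\norm{\bv^0(\by)}\le\gamma_0\norm{\by-\bc}/4$.

\emph{Step 3: the outer update.} The players play $\by$ and set
$\bc^+=\bc+\bv(\by)/\gamma_0$. Then $\bc^+-\by=\bv^0(\by)/\gamma_0$.
By~\eqref{eq:mono} and $\alpha\le\gamma_0$,
\begin{align*}
 \norm{\bc^+-\bx^*}^2-\norm{\bc-\bx^*}^2
 &=\frac2{\gamma_0}\inp{\bv(\by)}{\by-\bx^*}
   +\norm{\bc^+-\by}^2-\norm{\bc-\by}^2\\
 &\le-\frac{2\alpha}{\gamma_0}\norm{\by-\bx^*}^2-\frac{15}{16}\norm{\bc-\by}^2\\
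 &\le-\frac{\alpha}{4\gamma_0}\norm{\bc-\bx^*}^2 .
\end{align*}
Start from $\bc=\bx^0$ and repeat Steps~2 and~3. Each repetition takes
$O(\sqrt{\Delta/k})$ rounds and multiplies $\norm{\bc-\bx^*}^2$ by at most
$1-1/(8k\kappa)$. By~\eqref{eq:inner} and Step~2, every profile played during a
repetition is within $O(\delta)$ of $\bc$, and so within $O(\norm{\bc-\bx^*})$
of $\bx^*$. The theorem follows. \qed
\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab:rates} evaluates the bounds in the uniform case with
$\kappa\ge1$. It uses the standard estimates $\lambda\le\sqrt{2|E|}$ and
$\lambda\le2\sqrt{k\Delta}$. The last row is attained, for example, by two
adjacent hubs that each have about $n/2$ leaves.

\begin{table}
\centering
\caption{Order of the factor multiplying $\kappa\log(1/\eps)$ in the number of
rounds.}\label{tab:rates}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
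\toprule
Network & \cite{KF} & From \cite{Azizian,Gidel} & From \cite{Pod}
 & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\midrule
Any graph & $n$ & $\Delta$ & $\sqrt{\lambda\Delta}$ & $\lambda$\\
Complete graph & $n$ & $n$ & $n$ & $n$\\
Tree or planar graph & $n$ & $\Delta$ & $\Delta^{3/4}$ & $\Delta^{1/2}$\\
$O(n)$ edges, worst case & $n$ & $n$ & $n^{3/4}$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The question of Kadan and Fu arose from an experiment on the complete graph in
which the running time of OGA levels off as $n$ grows. In that experiment every
edge contributes $-\frac12\norm{\bx_i}^2$ to $p_i$. So $\alpha=n-1$ and
$K=(n-1)\kappa=\beta$ stays bounded, which is consistent with the plateau. When
$\alpha$ and $\beta$ are held fixed, Theorem~\ref{thm:lower} shows that no
first-order method avoids the factor $n$. Taking $\kappa=n^{-1/2}$ also shows
that the rate $1-1/(4n\kappa^2)$ stated for plain Gradient Ascent in
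\cite[Theorem~3]{KF} cannot hold in general when $\beta$ is a per-edge constant.

\section{Conclusion}

We determined, up to an absolute constant, the optimal rate of last iterate
convergence in concave NZSGs with smooth and strongly concave payoffs, for every
network and every choice of constants. Two questions remain. The first is
whether the factor $\lambda$ is attainable on every graph when the edge payoffs
are not concave. There our bounds leave a gap between $\lambda$ and
$\sqrt{k\Delta}$. The second is whether it is attainable by players who observe
only the gradient of their total payoff at the current profile.

\end{document}
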